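\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\lo}{\underline\theta}
\newcommand{\hi}{\overline\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\begin{center}{\huge Observing One, Two, or Three Players in Global Games\par}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} We study binary-action global games in which each agent sees the steady state actions of $k$ randomly drawn players, and we let the errors in these observations vanish. The prior and the private signal over the fundamental, whose noise is log-concave with normal-like tails, are fixed and may have any precision. For $k=1$, all equilibria converge to one threshold, barring payoff ties. With symmetric tails, this threshold is a best response to the arcsine law, which replaces the uniform belief of standard global games. With skewed tails, any threshold of the regime change game can be selected. For $k=2$, all monotone equilibria converge to one threshold, again barring ties, and it is governed by the direction of the vanishing errors. For $k\ge3$, every threshold between the dominance regions survives.}

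\bigskip

\noindent\emph{PANG CONG: If one man reported a tiger in the market, would you believe it?\\
KING OF WEI: No.\\
PANG CONG: And if two did?\\
KING OF WEI: I would begin to wonder.\\
PANG CONG: And three?\\
KING OF WEI: I would believe it.}\footnote{Freely rendered from the \emph{Strategies of the Warring States}.}

\section{Introduction}

Global games owe their wide use to two results. Precise private information over payoffs selects a unique equilibrium \citep{CvD93,MS98}. In symmetric binary-action games, that equilibrium is also easy to compute: agents behave as if the share of others who attack were uniformly distributed, whatever the shape of the noise. \citet{MS03} call this belief Laplacian.

Both results concern agents who cannot see each other. \citet{GK21} drop this assumption. Their agents receive private signals over the steady state size of the attack, and a continuum of equilibria appears once these signals are precise. This raises the question of whether anything can be predicted when agents see each other well. We show that the answer depends on \emph{how many} others an agent sees, and that the prediction, where there is one, is in general not Laplacian.

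We keep the steady state equilibrium concept of Grafenhofer and Kuhle, and give each agent reports on the actions of $k$ randomly drawn players. A report is garbled with probability $\eps$. We let $\eps\to0$, holding fixed the prior and the noise in the signal over the fundamental. This noise is log-concave with normal-like tails, and it need not be small. Our results cover general payoffs with strategic complementarities. In the regime change game, where attacking costs $c$ and a regime of strength $\theta$ falls if the share of attackers exceeds $\theta$, they read as follows.

\begin{center}\small
\begin{tabular}{llll}
\hline
Reports & Equilibria covered & Belief over the attack & Regime threshold\\
\hline
$k=0$ & benchmark, flat prior & uniform & $1-c$\\
$k=1$ & all & arcsine & $\cos^2(\pi c/2)$\\
$k=2$ & all monotone ones & all or nothing & $1$ if $c<\rho$, \ $0$ if $c>\rho$\\
$k\ge3$ & we construct a continuum & no selection & any point of $(0,1)$\\
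\hline
\end{tabular}
\end{center}

\noindent Here $\rho$ is the probability that a garbled report reads ``abstain'', and the row $k=1$ assumes symmetric tails.

Three consequences stand out. First, observing actions can remove multiplicity. One nearly accurate report yields a unique limit even if public information is so precise that the standard model has several equilibria. Second, the selection is no longer independent of the noise. With one report and skewed tails, the arcsine law turns into a $\mathrm{Beta}(\omega,1-\omega)$ law, and every threshold in $(0,1)$ is the unique limit for some noise distribution. Third, with two reports, the regime's fate in monotone equilibria is decided by errors that almost never occur. If these errors tend to hide attackers, in the sense that $\rho>c$, then every regime that can fall does fall.

The mechanism is that agents who see each other mostly imitate each other. The threshold is thus set by the few who do not imitate. With one report, these are agents whose signals are extreme enough to overrule what they see. With two, they are agents whose reports disagree. With three, a false report is outvoted by two true ones, and any consensus sustains itself.

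\emph{Alternative Interpretations:} A signal over the aggregate describes a depositor who sees the whole queue. A sample describes one who banks online and asks a friend whether she has moved her money. Likewise, a citizen who distrusts official turnout figures may know only whether a few acquaintances have joined a protest. Garbled reports then stand for misunderstandings or concealment.

\emph{Related literature:} The closest paper is \citet{GK21}, from which we take the question and the equilibrium concept. \citet{AW06} obtain multiplicity from public signals over actions, and \citet{Das07} lets late movers observe early movers. \citet{SS12} and \citet{KS13} extend the Laplacian property to heterogeneous agents and to reversible actions, with exogenous signals. \citet{Kuh26} selects the payoff-dominant outcome of a two-player stag hunt with known payoffs, in which players observe each other's preparations and can veto their execution.

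Our sampling technology is that of word-of-mouth learning. \citet{BF04} show that samples of one and of two differ, and our Lemma \ref{Limit} adapts their comparison of equilibrium play with imitation. \citet{LPV22} study steady states with Bayesian sampling in a changing world, and \citet{KM21} allow for misrecorded actions. Payoffs in these models do not depend on the actions of others. In \citet{OR03}, \citet{OST15} and \citet{Osa26}, payoffs are interdependent, but agents treat their sample as if it were the population. Osawa shows that, with two actions and logit choice, samples of one or two give a unique steady state. The same low degree algebra pins down our steady state \emph{for given strategies}. Our difficulty is that strategies are Bayesian responses to the entire attack function.

Finally, Proposition \ref{Pany} recalls \citet{WY07}, though we stay within symmetric games with independent additive noise. The role of the error direction in Proposition \ref{Ptwo} recalls the state-dependent mutations of \citet{BL96}. To our knowledge, the selection criteria for $k=1$ and $k=2$ are new.

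\emph{Organization:} Section \ref{model} sets up the game, recalls the benchmark, and treats one report. Section \ref{several} treats two and more reports. Section \ref{disc} discusses the scope of the results. The longer proofs are in the appendices.

\section{Model}\label{model}

Each agent in a unit mass either attacks or abstains. Abstaining pays zero. Attacking pays $U(A,\theta)$, where $A\in[0,1]$ is the mass of attackers and $\theta\in\mathbb R$ is the fundamental. The prior density of $\theta$ is $p$. Agent $i$ observes $x_i=\theta+z_i$, where the errors $z_i$ are independent, with density $f$ and distribution function $F$. We write $\bar F=1-F$, and assume throughout:

\begin{enumerate}
\item[(A1)] $U$ is bounded, Borel, nondecreasing in $A$ and nonincreasing in $\theta$. For almost every $\theta$, $U(\cdot,\theta)$ is continuous at $0$ and at $1$. There are $\lo<\hi$ such that $U(0,\theta)$ is positive below $\lo$ and negative above it, while $U(1,\theta)$ is positive below $\hi$ and negative above it.
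\item[(A2)] $p$ is positive, continuous and bounded. It may be improper.
\item[(A3)] $f$ is positive and continuously differentiable. The function $\psi=-f'/f$ is strictly increasing and Lipschitz, and $\psi(z)/z\to1/\sigma_\pm^2\in(0,\infty)$ as $z\to\pm\infty$.
\end{enumerate}

By (A1), for every $\theta<\hi$ we have $U(a,\theta)>0$ for some $a<1$, and for every $\theta>\lo$ we have $U(a,\theta)<0$ for some $a>0$. The \emph{regime change game} has $U(A,\theta)=\ind\{A>\theta\}-c$ with $c\in(0,1)$, so that $\lo=0$ and $\hi=1$. Assumption (A2) covers flat and normal priors. Assumption (A3) covers normal noise and \emph{two-piece normal} noise, for which $f(z)$ is proportional to $\exp(-z^2/2\sigma_+^2)$ on $z\ge0$ and to $\exp(-z^2/2\sigma_-^2)$ on $z\le0$, with a common constant.

Each agent also receives $k$ reports, each on the action of a randomly drawn player. With probability $\eps\in(0,1)$ a report is garbled. It then reads ``abstain'' with a fixed probability $\rho\in(0,1)$, and ``attack'' otherwise. Given $\theta$, an agent's reports and signal are independent. A report thus reads ``attack'' with probability
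\begin{equation}\label{q}
q(\theta)=(1-\eps)A(\theta)+\eps(1-\rho),
\end{equation}
and $y$ of the $k$ reports do so with probability $b_y(q)=\binom ky q^y(1-q)^{k-y}$.

A strategy gives the probability $s_y(x)$ of attacking after signal $x$ and count $y$. Put $u(\theta)=U(A(\theta),\theta)$, $v=up$, and
\[
P_y(\theta)=\int s_y(x)f(x-\theta)\,dx,\qquad
V_y(x)=\int v(\theta)\,b_y(q(\theta))\,f(x-\theta)\,d\theta .
\]
By Bayes' rule, $V_y(x)$ has the sign of the expected payoff from attacking.

\begin{mydef}[Equilibrium]
A measurable attack function $A:\mathbb R\to[0,1]$ is an equilibrium if there is a measurable strategy with $s_y=1$ where $V_y>0$ and $s_y=0$ where $V_y<0$, such that
\begin{equation}\label{ss}
A(\theta)=\sum_{y=0}^k b_y(q(\theta))P_y(\theta)\qquad\text{for all }\theta .
\end{equation}
The equilibrium is monotone if $A$ is nonincreasing.
\end{mydef}

This is Definition 1 of \citet{GK21}, with a sample as the signal over actions. We say that a class of equilibria \emph{converges to $t$} if, for every $\theta\neq t$, we have $A(\theta)\to\ind\{\theta<t\}$ as $\eps\to0$, uniformly over the equilibria in the class.

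\begin{mydef}[Threshold of a belief]
For a probability measure $\nu$ on $[0,1]$, let $\Pi_\nu(\theta)=\int U(a,\theta)\,d\nu(a)$. A number $t$ is a $\nu$-threshold if $\Pi_\nu\ge0$ below $t$ and $\Pi_\nu\le0$ above $t$.
\end{mydef}

Since $\Pi_\nu$ is nonincreasing, a $\nu$-threshold exists. It is unique unless $\Pi_\nu$ vanishes on an interval, which is the payoff tie mentioned in the abstract.

\subsection{The Laplacian Benchmark: Observing Nobody}

Let $k=0$ and let the prior be flat. If agents attack below a cutoff $\xi$, then $A=F(\xi-\theta)$. For the agent with signal $\xi$, the difference $\xi-\theta$ has distribution $F$, so he regards $A$ as uniform on $[0,1]$. In the regime change game, his indifference gives the threshold $1-c$. For general payoffs and priors, under standard regularity conditions, the threshold of the uniform belief is selected as the noise in $x_i$ vanishes \citep{MS03}. If instead the prior is precise relative to the private signal, there can be several equilibria \citep{Hel02,MS04}.

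\subsection{Observing One Player}

Let $k=1$. If reports were exact, every step function $\ind\{\theta<t\}$ with $t\in(\lo,\hi)$ would be an equilibrium, since one report would reveal the size of the attack and everybody would copy it. Rare errors remove this indeterminacy. For $\omega\in(0,1)$, let $\nu_\omega$ be the generalized arcsine law $\mathrm{Beta}(\omega,1-\omega)$:
\[
d\nu_\omega(a)=\frac{\sin\pi\omega}{\pi}\,a^{\omega-1}(1-a)^{-\omega}\,da .
\]

\begin{prop}\label{Pone}
Let $k=1$ and $\omega=\sigma_+/(\sigma_++\sigma_-)$.
\begin{enumerate}
\item A monotone equilibrium exists for every $\eps$. For all sufficiently small $\eps$, every equilibrium is monotone.
\item If the $\nu_\omega$-threshold $t^*$ is unique, then all equilibria converge to $t^*$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{Aone}. \end{proof}

The limit does not depend on the prior, on the scale of the noise, or on $\rho$. With normal noise and continuous payoffs, it solves
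\[
\int_0^1\frac{U(a,t^*)}{\sqrt{a(1-a)}}\,da=0 .
\]

To see where this law comes from, we introduce notation that is used in all proofs. Put $\eta=\eps/(1-\eps)$, $\eta_0=(1-\rho)\eta$, $\eta_1=\rho\eta$, and
\[
r=\frac q{1-q},\qquad \alpha=\eta_0+P_0,\qquad \beta=\eta_1+1-P_k .
\]
Equation (\ref{q}) says that $A-q=\eta_1q-\eta_0(1-q)$. For $k=1$, equation (\ref{ss}) says that $A-q=(1-q)P_0-q(1-P_1)$. It is therefore equivalent to
\begin{equation}\label{one}
r=\alpha/\beta .
\end{equation}

Intuitively, $\alpha$ and $\beta$ are the rates at which imitation fails in either direction. For small $\eps$, both are essentially tail probabilities of the noise, and hence locally exponential in $\theta$. Then $\log r$ is linear in $\theta$, so that $d\theta$ is proportional to $dq/(q(1-q))$. With normal noise, $\alpha\beta$ is nearly constant across the transition, and $\alpha$ is proportional to $\sqrt r$. The marginal agent who overrules an ``abstain'' report weighs states by $(1-q)\alpha$, which is proportional to $\sqrt{q(1-q)}$. The product of the two factors is the arcsine density.

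\begin{prop}\label{Pany}
Let $k=1$. Consider the regime change game, or any $U$ that is strictly decreasing in $\theta$. For every $t\in(\lo,\hi)$ there is a ratio $\sigma_+/\sigma_-$ such that, for two-piece normal noise with this ratio and any scale, and for any prior, all equilibria converge to $t$.
\end{prop}
\begin{proof}
The function $\omega\mapsto\Pi_{\nu_\omega}(t)$ is continuous. It tends to $U(0^+,t)<0$ as $\omega\to0$ and to $U(1^-,t)>0$ as $\omega\to1$, so it has a zero $\omega$. Since $\Pi_{\nu_\omega}$ is strictly decreasing on $(\lo,\hi)$, the point $t$ is the unique $\nu_\omega$-threshold. Apply Proposition \ref{Pone} with $\sigma_+/\sigma_-=\omega/(1-\omega)$.
\end{proof}

\section{Observing Several Players}\label{several}

Let $k=2$. Subtract $q=q^2+q(1-q)$ from (\ref{ss}), and use $A-q=\eta_1q^2+(\eta_1-\eta_0)q(1-q)-\eta_0(1-q)^2$. This shows that (\ref{ss}) is equivalent to
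\begin{equation}\label{two}
\gamma=\beta r-\alpha/r,\qquad\text{where }\gamma:=2P_1-1+\eta_0-\eta_1 .
\end{equation}

\begin{prop}\label{Ptwo}
Let $k=2$, and let $\nu$ put probability $\rho$ on $a=1$ and probability $1-\rho$ on $a=0$. A monotone equilibrium exists for every $\eps$. If the $\nu$-threshold $t^*$ is unique, then all monotone equilibria converge to $t^*$.
\end{prop}
\begin{proof} See Appendix \ref{Atwo}. \end{proof}

In the limit, agents thus attack where $\rho\,U(1,\theta)+(1-\rho)\,U(0,\theta)>0$. Neither the prior, nor the noise distribution, nor the payoffs from partial attacks matter. Intuitively, the threshold is set by agents with conflicting reports. By (\ref{two}), a conflict has probability close to $2\eta_1/|\gamma|$ where most agents attack, and close to $2\eta_0/|\gamma|$ where few do. The integral of $1/|\gamma|$ diverges logarithmically. These two regions therefore outweigh the narrow band of states in which the population is really divided.

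A third report ends selection, and restores the multiplicity found by \citet{GK21}.

\begin{prop}\label{Pthree}
Let $k\ge3$, and let $I\subset(\lo,\hi)$ be a compact interval. For all sufficiently small $\eps$ and every $t\in I$, there is a monotone equilibrium with $A\ge1-5\eps$ below $t$ and $A\le5\eps$ above $t$.
\end{prop}
\begin{proof} See Appendix \ref{Athree}. \end{proof}

\begin{example}
Take the regime change game with normal noise. The arcsine law gives $\{a>t\}$ the probability $1-\frac2\pi\arcsin\sqrt t$, which equals $c$ at $t=\cos^2(\pi c/2)$. The belief in Proposition \ref{Ptwo} gives $\Pi_\nu=\rho-c$ on $(0,1)$. This yields the table in the introduction. For $c=1/3$ and $\rho=1/2$, the Laplacian threshold is $2/3$. One report moves it to $3/4$, two reports move it to $1$, and three leave it undetermined.
\end{example}

These departures from the benchmark do not require imprecise private signals. Consider the regime change game with a flat prior, and a monotone equilibrium $A$ in which the regime falls below $t$ and survives above $t$. Then $A(t^-)\ge t\ge A(t^+)$. A change of variables shows that $\theta\mapsto A(t+(\theta-t)/\sigma)$ is an equilibrium for the noise $\sigma z_i$, with the same threshold. In this case, therefore, the thresholds of monotone equilibria do not depend on the scale of the noise, and it does not matter whether that scale or $\eps$ vanishes first.

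\section{Discussion}\label{disc}

Accurate observation of actions need not destroy equilibrium selection. In our model, selection fails once agents can take a majority vote among their reports. Short of that, observation changes the belief that determines the outcome. With symmetric noise and symmetric errors, the beliefs for $k=0,1,2$ are the priors of Laplace, Jeffreys and Haldane, that is, $\mathrm{Beta}(1-k/2,1-k/2)$ with the last case read as a weak limit. Applied work that uses the Laplacian threshold thus makes a substantive assumption about what agents see.

Our selection results are limit statements. We prove neither rates of convergence nor exact uniqueness at a fixed $\eps>0$. Proposition \ref{Ptwo} is confined to monotone equilibria, and we do not know whether others exist for $k=2$ and small $\eps$. Heavier tails and populations with mixed sample sizes also remain open.

\newpage
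\appendix

\section{Cutoffs and Imitation}\label{Aprelim}

We write $B=\sup|U|\cdot\sup p$. The letter $C$ denotes positive constants that may change from line to line. They do not depend on $\eps$ or on the member of the sequence of equilibria under consideration, whose index we suppress.

The assumptions are preserved if we swap the two actions and reverse the signs of $\theta$ and $x$. This replaces $U(a,\theta)$ by $-U(1-a,-\theta)$, and $q,y,\rho,\omega$ by $1-q,k-y,1-\rho,1-\omega$. It also exchanges $\alpha$ and $\beta$. We refer to this transformation as \emph{symmetry}.

Let $\kappa$ be the Lipschitz constant of $\psi$. For all $z,w\in\mathbb R$,
\begin{equation}\label{tangent}
e^{-\psi(z)w-\kappa w^2/2}\le f(z+w)/f(z)\le e^{-\psi(z)w}.
\end{equation}
Integrate over $w\ge0$ and use $\log f(z)\sim-z^2/2\sigma_+^2$. As $z\to\infty$, we get
\begin{equation}\label{tail}
\frac{f(z)}{\bar F(z)}\sim\psi(z)\sim\frac{\sqrt{2\log(1/\bar F(z))}}{\sigma_+},\qquad \frac{\bar F(z+1)}{\bar F(z)}\to0 .
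\end{equation}
The left tail behaves in the same way, with $F$, $-\psi$ and $\sigma_-$. Since $\psi$ is strictly increasing, $f(x-\theta)$ has the strict monotone likelihood ratio property (MLRP).

\begin{lemma}\label{Lext}
Let $J=[j,j']\subset(\hi,\infty)$ and $\delta\in(0,1]$. Suppose that $|g|\le B$, that $g\le0$ above $\hi$, and that $\int_Jg\le-\delta$. Then, with $C$ independent of $g$ and $\delta$,
\[
\int g(\theta)f(x-\theta)\,d\theta\le-\tfrac\delta2 f(x-j)\qquad\text{for all }x\ge C\log(e/\delta).
\]
\end{lemma}
\begin{proof}
For large $x$ we have $f(x-\theta)\ge f(x-j)$ on $J$, so the integral is at most $B\bar F(x-\hi)-\delta f(x-j)$. By (\ref{tangent}) and (\ref{tail}), $\bar F(x-\hi)\le f(x-\hi)\le f(x-j)e^{-(j-\hi)\psi(x-j)}$. Finally, $\psi$ grows linearly.
\end{proof}

For any attack function, $b_y(q)\ge\eps^k/C$. Lemma \ref{Lext} and symmetry thus give $L=C\log(e/\eps)$ such that, for every attack function and every $y$,
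\begin{equation}\label{L}
V_y>0\text{ on }(-\infty,-L],\qquad V_y<0\text{ on }[L,\infty).
\end{equation}
We take this $C$ so large that $F(-L)$, $\bar F(L)$ and $\int_L^\infty(F(-z)+\bar F(z))\,dz$ are at most $\eps$. Note also that $|V_y'|\le B\int|f'|<\infty$.

\begin{lemma}\label{Lcut}
\begin{enumerate}
\item Suppose $u\ge0$ below some $t$ and $u\le0$ above $t$, as is the case when $A$ is nonincreasing. Then each $V_y$ has a single zero $\xi_y\in(-L,L)$, and the best response has $P_y(\theta)=F(\xi_y-\theta)$.
\item If nonincreasing attack functions $A_n$ converge pointwise to a strictly decreasing $A$, then their best response cutoffs converge to those of $A$.
\item For $k\in\{1,2\}$ and any cutoffs, (\ref{ss}) has a unique solution $A$, which is continuous and strictly decreasing. A monotone equilibrium exists.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By MLRP, $V_y(x)/f(x-t)$ is strictly decreasing in $x$. Now use (\ref{L}).

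2. Fix $\theta$ and $\delta>0$. Eventually $A(\theta+\delta)<A_n(\theta)<A(\theta-\delta)$, and then $u(\theta+\delta)\le u_n(\theta)\le u(\theta-\delta)$. So $u_n\to u$ at all continuity points of the monotone function $u$. The functions $V_y$ converge pointwise, and so do their points of sign change.

3. With cutoff strategies, $\alpha$ and $\gamma$ are strictly decreasing in $\theta$, and $\beta$ is strictly increasing. Hence (\ref{one}) and (\ref{two}) each have a unique positive root $r$. It is strictly decreasing in $\theta$, and continuous in $\theta$ and in the cutoffs. By parts 1 and 2, the best response is a continuous map of $[-L,L]^{k+1}$ into itself. Brouwer's theorem gives a fixed point.
\end{proof}

\begin{lemma}\label{Limit}
Let $k\ge1$. Along any sequence of equilibria with $\eps\to0$, we have $\int_Jq\to0$ for each compact interval $J\subset(\hi,\infty)$, and $\int_J(1-q)\to0$ for each compact interval $J\subset(-\infty,\lo)$.
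\end{lemma}
\begin{proof}
Consider the gain of equilibrium play over copying a random report,
\[
D=\sum_y\int_{-3L}^{3L}\bigl(s_y(x)-y/k\bigr)V_y(x)\,dx .
\]
Every integrand is nonnegative, and the one for $y=k$ equals $\max\{-V_k,0\}$. By Fubini's theorem and (\ref{L}), $D=\int v\Delta\,d\theta$, where
\begin{align*}
\Delta(\theta)&=\sum_yb_y(q)\int_{-3L}^{3L}\bigl(s_y(x)-y/k\bigr)f(x-\theta)\,dx\\
&=A-q-(1-q)F(-3L-\theta)+q\bar F(3L-\theta).
\end{align*}
If $\theta\le2L$, then $\bar F(3L-\theta)\le\eps$. If $\theta>2L$, then $A\le F(L-\theta)\le\eps$, and so $q\le2\eps$. The last term is thus at most $2\eps$, and by symmetry the same bound holds for the term before it. Since $|A-q|\le\eps$, we get $|\Delta|\le5\eps$. Moreover, $|\Delta|\le\Pr(|x_i|\le3L\mid\theta)$, whose integral over $|\theta|>4L$ is at most $\eps$. Hence $D\le B\eps(40L+1)\to0$.

If $\int_Jq\not\to0$ for some $J=[j,j']\subset(\hi,\infty)$, then $\int_Jvq^k\le-\delta$ along a subsequence, for a fixed $\delta\in(0,1]$. By Lemma \ref{Lext}, $V_k(x)\le-\frac\delta2f(x-j)$ on a fixed half-line. This contradicts $D\to0$. The second claim follows by symmetry.
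\end{proof}

\section{Proof of Proposition \ref{Pone}}\label{Aone}

Existence is part of Lemma \ref{Lcut}. Take any sequence of equilibria with $\eps\to0$. It suffices to find a subsequence along which the equilibria are monotone and $A(\theta)\to\ind\{\theta<t\}$ for $\theta\ne t$, where $t$ is a $\nu_\omega$-threshold. We proceed in five steps.

\medskip\noindent\emph{1.) One-sided bounds.}
Lemmas \ref{Limit} and \ref{Lext}, applied to $g=v(1-q)$, give a fixed $M$ with $s_0=0$ on $[M,\infty)$. By symmetry, we may assume that $s_1=1$ on $(-\infty,-M]$. Hence
\begin{equation}\label{slope}
P_0'(\theta)=\int s_0(x)\psi(x-\theta)f(x-\theta)\,dx\le\psi(M-\theta)P_0(\theta),
\end{equation}
and a symmetric bound holds for $1-P_1$. On each compact interval, therefore,
\begin{equation}\label{logslope}
(\log\alpha)'\le C,\qquad(\log\beta)'\ge-C,\qquad(\log r)'\le C .
\end{equation}
By Helly's theorem, $q$ converges pointwise along a subsequence. By (\ref{logslope}), if the limit is $0$ at some point, it is $0$ to the right of that point. If it is $1$ at some point, it is $1$ to the left. With Lemma \ref{Limit}, we obtain $\lo\le t_1\le t_2\le\hi$ such that the limit equals $1$ below $t_1$, lies in $(0,1)$ on $(t_1,t_2)$, and equals $0$ above $t_2$.

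\medskip\noindent\emph{2.) The rate $\beta$ cannot be flat to the left of the transition.}
Put $\theta_0=\lo-1$, and fix $\theta'<\hi$ and $C_1>0$. We claim that there is no subsequence with points $\tau\in[\theta_0,\theta']$ such that
\begin{equation}\label{flat}
\alpha(\tau)/C_1\le\beta(\theta)\le C_1\alpha(\tau)\qquad\text{for all }\theta\in[\theta_0,\tau].
\end{equation}
Suppose there is one. Choose $a^*<1$ with $U(a^*,\theta')>0$. Choose $K>1$ such that $r\ge K/C_1$ implies $A\ge a^*$ for small $\eps$. Since $r(\theta_0)\to\infty$, (\ref{flat}) gives $\alpha(\theta_0)/\alpha(\tau)\to\infty$. Let $\theta_1$ be the first point of $[\theta_0,\tau]$ at which $\alpha=K\alpha(\tau)$. On $[\theta_0,\theta_1]$ we then have $r\ge K/C_1$, and so
\[
v\ge\frac1C,\qquad 1-q=\frac{\beta}{\alpha+\beta}\ge\frac{\alpha(\theta_1)}{C\alpha}.
\]
Let $\xi$ be the smallest zero of $V_0$. Then $s_0=1$ below $\xi$, and
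\[
\frac{\alpha(\theta)}{F(\xi-\theta)}=1+\frac{\eta_0+\int_\xi^\infty s_0(x)f(x-\theta)\,dx}{F(\xi-\theta)}
\]
is nondecreasing in $\theta$ by MLRP. Thus $\alpha(\theta_1)/\alpha(\theta)\ge F(\xi-\theta_1)/F(\xi-\theta)$ for $\theta\le\theta_1$. States below $\theta_0$ contribute positively to $V_0(\xi)$, and states above $\theta_1$ contribute at least $-BF(\xi-\theta_1)$. Therefore
\begin{align*}
0=\frac{V_0(\xi)}{F(\xi-\theta_1)}&\ge\frac1C\int_{\theta_0}^{\theta_1}\frac{f(\xi-\theta)}{F(\xi-\theta)}\,d\theta-B\\
&=\frac1C\log\frac{F(\xi-\theta_0)}{F(\xi-\theta_1)}-B\ \ge\ \frac1C\log\frac{\alpha(\theta_0)}{K\alpha(\tau)}-B .
\end{align*}
The right side tends to infinity, a contradiction.

\medskip\noindent\emph{3.) Equilibria are monotone.}
Suppose $t_1<t_2$, and fix $t_1<\tau<\tau'<t_2$. At both points $r$ has a finite positive limit. With (\ref{logslope}), this gives $\beta(\tau')\le C\alpha(\tau')\le C\alpha(\tau)\le C\beta(\tau)$. The functions $e^{\kappa\theta^2/2}$ and $f(x-\theta)e^{\kappa\theta^2/2}$ are log-convex in $\theta$, and log-convexity is preserved by sums and integrals. So $\log\beta+\kappa\theta^2/2$ is convex. Its slope between $\tau$ and $\tau'$ is bounded above, and hence so is its slope to the left of $\tau$. This gives $\beta\ge\beta(\tau)/C$ on $[\theta_0,\tau]$, while (\ref{logslope}) gives $\beta\le C\beta(\tau)$ there. Thus (\ref{flat}) holds for some $C_1$, contrary to step 2.

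Hence $t_1=t_2=:t$, and $A(\theta)\to\ind\{\theta<t\}$ for $\theta\ne t$. By dominated convergence,
\[
V_0(x)\to\int_t^\infty U(0,\theta)p(\theta)f(x-\theta)\,d\theta<0 .
\]
Convergence is uniform on compact sets, because $V_0'$ is uniformly bounded. So for every $M'$, eventually $s_0=0$ on $[-M',\infty)$ and, by symmetry, $s_1=1$ on $(-\infty,M']$. Take $M'$ large and use (\ref{slope}) with $-M'$ in place of $M$. We get $\alpha'\le0\le\beta'$ on $[\lo,\hi]$. Then $u$ is nonincreasing on this interval, positive below it, and negative above it. By Lemma \ref{Lcut}, agents use cutoffs and $A$ is strictly decreasing. We have also shown that $\xi_0\to-\infty$ and $\xi_1\to\infty$.

\medskip\noindent\emph{4.) The transition is logistic.}
Now let $\tau$ solve $r(\tau)=1$, so that $\tau\to t$. Put $m=\alpha(\tau)=\beta(\tau)$, which tends to $0$. We claim that $m/\eps\to\infty$. Otherwise $m\le C\eps$ along a subsequence. Since $\eta_1\le\beta\le m$ below $\tau$, condition (\ref{flat}) holds, and this contradicts step 2 if $t<\hi$. If $t=\hi$, then $t>\lo$, and the symmetric argument applies.

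It follows that $F(\xi_0-\tau)\sim m\sim\bar F(\xi_1-\tau)$. Put $\lambda=-\psi(\xi_0-\tau)$ and $\mu=\psi(\xi_1-\tau)$. By (\ref{tail}), $\sigma_-\lambda\sim\sqrt{2\log(1/m)}\sim\sigma_+\mu$. So $\lambda+\mu\to\infty$ and $\lambda/(\lambda+\mu)\to\omega$. Substitute $\theta=\tau-w/(\lambda+\mu)$. For each fixed $w$, (\ref{tangent}) gives
\[
\frac{f(\xi_0-\theta)}{f(\xi_0-\tau)}\to e^{\omega w},\qquad
\frac{f(\xi_1-\theta)}{f(\xi_1-\tau)}\to e^{-(1-\omega)w}.
\]
By (\ref{tail}), $\alpha(\theta)/m$ and $\beta(\theta)/m$ have the same respective limits. Hence $r\to e^w$, and both $q$ and $A$ tend to $a(w):=e^w/(1+e^w)$.

\medskip\noindent\emph{5.) The threshold.}
In the new variable, the indifference condition $V_0(\xi_0)=0$ reads
\begin{equation}\label{indiff}
\int v(\theta)\,(1-q(\theta))\,\frac{f(\xi_0-\theta)}{f(\xi_0-\tau)}\,dw=0 .
\end{equation}
Suppose $\Pi_{\nu_\omega}(\theta')>0$ for some $\theta'>t$. Then $U(a^*,\theta')>0$ for some $a^*<1$. Fix $w^*$ with $a(w^*)>a^*$. Since $u$ is monotone, the integrand in (\ref{indiff}) is eventually nonnegative for all $w\ge w^*$. For $w\le w^*$, its absolute value is at most $Ce^{\omega w/2}$, by (\ref{tangent}). Also, $\liminf u(\theta)\ge U(a(w),\theta')$ whenever $U(\cdot,\theta')$ is continuous at $a(w)$, and thus for almost every $w$. Fatou's lemma gives
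\begin{align*}
0&\ge p(t)\int U(a(w),\theta')\,\frac{e^{\omega w}}{1+e^w}\,dw\\
&=p(t)\int_0^1U(a,\theta')\,a^{\omega-1}(1-a)^{-\omega}\,da>0,
\end{align*}
a contradiction. So $\Pi_{\nu_\omega}\le0$ above $t$. By symmetry, the condition $V_1(\xi_1)=0$ gives $\Pi_{\nu_\omega}\ge0$ below $t$. \qed

\section{Proof of Proposition \ref{Ptwo}}\label{Atwo}

Existence is part of Lemma \ref{Lcut}. Take a sequence of monotone equilibria with $\eps\to0$ and cutoffs $\xi_0,\xi_1,\xi_2$. It suffices to find a subsequence that converges to a $\nu$-threshold.

\medskip\noindent\emph{1.) The limit is a step function.}
By Lemma \ref{Limit} and monotonicity, $r(\theta)\to0$ for every $\theta>\hi$. There, (\ref{two}) gives $\alpha=\beta r^2-\gamma r\to0$. So $\xi_0\to-\infty$ and, by symmetry, $\xi_2\to\infty$.

For small $\eps$, the decreasing function $\gamma$ has a unique zero $\tau$, and $\xi_1-\tau$ tends to the median of $F$. Hence
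\begin{equation}\label{gam}
|\gamma(\theta)|\ge\min\{1,|\theta-\tau|\}/C .
\end{equation}
Since $\gamma\le\beta r\to0$ above $\hi$, we have $\limsup\tau\le\hi$, and likewise $\liminf\tau\ge\lo$. Pass to a subsequence with $\tau\to t\in[\lo,\hi]$, and put
\[
n_0=P_0(\tau),\qquad n_2=1-P_2(\tau),\qquad m=\alpha(\tau)+\beta(\tau)=\eta+n_0+n_2 .
\]
Then $m\to0$. Since $\alpha$ decreases and $\beta$ increases, (\ref{two}) implies
\begin{equation}\label{rb}
1/r\le m/\gamma\ \text{ below }\tau,\qquad r\le\alpha/|\gamma|\le m/|\gamma|\ \text{ above }\tau .
\end{equation}
Thus $A(\theta)\to\ind\{\theta<t\}$ for $\theta\neq t$.

\medskip\noindent\emph{2.) A window around $\tau$.}
Put $\ell=\log(1/m)$, $h=m^{1/4}$ and $W=[\tau-h,\tau+h]$. By (\ref{gam}) and (\ref{rb}),
\begin{equation}\label{out}
1/r=O(m^{3/4})\ \text{ left of }W,\qquad r=O(m^{3/4})\ \text{ right of }W .
\end{equation}
By (\ref{tail}), $f\le CF\sqrt{\log(e/F)}$ everywhere. The right side increases with $F$, so $f\le C\sqrt\ell\,(F+m^2)$. The same holds with $\bar F$. Therefore $P_0+m^2$ and $1-P_2+m^2$ vary over $W$ by a factor $1+O(h\sqrt\ell)$, and
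\begin{equation}\label{in}
\int_Wf(\xi_y-\theta)\,d\theta=O(m^{1/5}n_y+m^2),\qquad y=0,2 .
\end{equation}
In particular, $\alpha=\alpha(\tau)+o(m)$ and $\beta=\beta(\tau)+o(m)$ uniformly on $W$.

\medskip\noindent\emph{3.) Setting up the contradiction.}
By symmetry, it suffices to show that $\Pi_\nu\le0$ above $t$. Suppose $\Pi_\nu(\theta')>0$ for some $\theta'>t$. Lowering $\theta'$ slightly, we may assume that $U(\cdot,\theta')$ is continuous at $1$. Put $u_0=-U(0,\theta')>0$. Choose $a^*<1$ and then $K\ge2$ such that, with $u_1=U(a^*,\theta')$,
\begin{equation}\label{gap}
(1+1/K)^{-3}\rho\,u_1>(1-\rho)\,u_0,
\end{equation}
and such that $r\ge K$ implies $A\ge a^*$ for small $\eps$. Then $u\ge-u_0$ below $\theta'$. By (\ref{out}), the set $\{r\ge K\}$ eventually lies below $\theta'$, so $u\ge u_1$ on it.

Consider the condition $V_2(\xi_2)=0$. All states left of $W$ contribute positively. By (\ref{tail}) and (\ref{in}), those in $[\tau-h-1,\tau-h]$ contribute at least $n_2/C-O(m^{1/5}n_2+m^2)$. The window contributes $O(m^{1/5}n_2+m^2)$, and the states right of it contribute $O(m^{3/2})$. Hence
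\begin{equation}\label{n2}
n_2=O(m^{3/2}).
\end{equation}
Since $|\gamma'|=2f(\xi_1-\theta)$, the indifference of agents with conflicting reports reads
\[
0=V_1(\xi_1)=\int v\,q(1-q)\,|\gamma'|\,d\theta=G+H,
\]
where $G$ is the integral over $\{r\ge K\}$ and $H$ is the integral over $\{r<K\}$. We show that in fact $G+H>0$.

\medskip\noindent\emph{4.) Gains.}
We claim that
\begin{equation}\label{G}
G\ge(1-o(1))(1+1/K)^{-3}p(t)\,u_1\eta_1\ell\qquad\text{and}\qquad G\ge m/C .
\end{equation}
Where $\gamma\ge Km$, we have $r\ge K$ by (\ref{rb}). There we also have $\alpha/r\le\gamma/K$. Inside $W$, this holds because $\alpha\le2m$. Left of $W$, it holds because $\alpha/r=O(m^{3/4})$ and $\gamma\ge h/C$. So (\ref{two}) gives $\eta_1r\le(1+1/K)\gamma$, and
\[
q(1-q)=q^2/r\ge(1+1/K)^{-3}\eta_1/\gamma .
\]
Integrate over the states with $Km\le\gamma\le1/\ell$, on which $p\to p(t)$ uniformly by (\ref{gam}). This proves the first bound.

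The states with $r=K$ and $r=2K$ lie in $W$. By (\ref{two}), their values of $\gamma$ differ by $K\beta(\tau)+\alpha(\tau)/(2K)+o(m)\ge m/(3K)$. Between these two states, $vq(1-q)\ge1/C$. This proves the second bound.

\medskip\noindent\emph{5.) Losses.}
We claim that
\begin{equation}\label{H}
H\ge-(1+o(1))\,p(t)\,u_0\eta_0\ell-o(m).
\end{equation}
Write $v^-=\max\{-v,0\}$. The states with $|\gamma|\le1/\ell$ converge to $t$, and the remaining states add only $O(\log\ell)$ to the following integral. Hence
\begin{equation}\label{logint}
\int_{\{\gamma\le-m\}}v^-\,\frac{|\gamma'|}{|\gamma|}\,d\theta\le(1+o(1))\,p(t)\,u_0\ell .
\end{equation}
Passing to a subsequence, we may assume that one of two cases holds throughout.

\emph{Case $n_0\le m^{5/4}$.} By (\ref{n2}), $m\sim\eta$. So (\ref{rb}) gives $q(1-q)\le(1+o(1))\eta_0/|\gamma|$ above $\tau$, and we apply (\ref{logint}). The rest of $\{r<K\}$ lies in $\{-m<\gamma<Km\}$ and contributes $O(m)=o(\eta_0\ell)$. This proves (\ref{H}).

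\emph{Case $n_0>m^{5/4}$.} Let $Q$ be the measure on $(\tau+h,\infty)$ with density $p(\theta)f(\xi_0-\theta)$. By (\ref{tail}) and (\ref{in}), its mass is at least $n_0/C$. The condition $V_0(\xi_0)=0$, together with (\ref{out}) and (\ref{in}), gives $\int u\,dQ=O(m^{3/2}+m^{1/5}n_0)$. The $Q$-average $\bar u$ of $u$ is therefore $O(m^{1/5})$.

Since $u$ is nonincreasing, $u\ge\bar u$ below $\tau+h$. By (\ref{rb}), $\int q(1-q)|\gamma'|\,d\theta=O(m\ell)$. So the states below $\tau+h$ contribute at least $-O(m^{6/5}\ell)=-o(m)$ to $H$.

Above $\tau+h$ we have $\gamma\le-m$, and by (\ref{two}) and (\ref{out}),
\[
q(1-q)=\frac{\alpha(1-q)^2-\beta q^2}{|\gamma|}=\frac{\eta_0+P_0+O(m^{3/2})}{|\gamma|}.
\]
The term with $\eta_0$ is covered by (\ref{logint}), and the error term contributes $O(m^{3/2}\ell)$. The term with $P_0$ contributes $\int uR\,dQ$, where
\[
R(\theta)=\frac{F(\xi_0-\theta)}{f(\xi_0-\theta)}\cdot\frac{|\gamma'(\theta)|}{|\gamma(\theta)|}.
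\]
Both $F$ and $|\gamma(\theta)|=2\int_\tau^\theta f(\xi_1-\theta'')\,d\theta''$ are integrals of log-concave functions, and hence log-concave. So both factors of $R$ are nonincreasing in $\theta$. Chebyshev's inequality for two nonincreasing functions gives $\int uR\,dQ\ge\bar u\int R\,dQ$. Since $\int R\,dQ=O(m\ell)$, this is at least $-o(m)$, and (\ref{H}) follows.

\medskip
As $\eta_1/\eta_0=\rho/(1-\rho)$, the bounds (\ref{gap}), (\ref{G}) and (\ref{H}) give $G>0$ and $\liminf H/G>-1$. This contradicts $G+H=0$. \qed

\section{Proof of Proposition \ref{Pthree}}\label{Athree}

Fix $t\in I$. All constants below are uniform over $I$. Define four signal levels by
\[
F(\hat x_0-t)=\bar F(\hat x_k-t)=\eps,\qquad F(\hat x_1-t)=\bar F(\hat x_{k-1}-t)=\frac1{4k}.
\]
Take $L'\ge L$ such that $[-L',L']$ contains all four. Let $\Xi$ be the set of cutoff vectors $\xi\in[-L',L']^{k+1}$ with $\xi_y\le\hat x_y$ for $y=0,1$ and $\xi_y\ge\hat x_y$ for $y=k-1,k$. Since $k\ge3$, these indices are distinct, and $\Xi$ is a nonempty box.

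\medskip\noindent\emph{1.) Steady states.}
For $\xi\in\Xi$, equations (\ref{q}) and (\ref{ss}) say that $q(\theta)$ is a fixed point of
\[
T(q)=\eps(1-\rho)+(1-\eps)\sum_yb_y(q)F(\xi_y-\theta).
\]
Let $\theta\ge t$ and let $\eps$ be small. Then $T(0)\le2\eps$, and on $[0,4\eps]$ we have
\[
|T'(q)|\le k|P_1-P_0|+k(k-1)q\le1/2 .
\]
So $T$ is a contraction of $[0,4\eps]$ into itself. Its fixed point is continuous in $\xi$ and strictly decreasing in $\theta$. For $\theta<t$, we take in the same way the fixed point in $[1-4\eps,1]$. This defines a strictly decreasing solution $A_\xi$ of (\ref{ss}), with $A_\xi\ge1-5\eps$ below $t$ and $A_\xi\le5\eps$ from $t$ on. For small $\eps$, (A1) gives $u\ge1/C$ below $t$ and $u\le-1/C$ above $t$.

\medskip\noindent\emph{2.) Best responses.}
Let $y\in\{0,1\}$. We have $b_y(q)\le C\eps^{k-y}$ below $t$ and $b_y(q)\ge\eps^y/C$ above $t$. By (\ref{tail}), $\int_t^{t+1}f(\hat x_y-\theta)\,d\theta\ge F(\hat x_y-t)/C$. Hence, for small $\eps$,
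\[
V_y(\hat x_y)\le C\eps^{k-y}-\eps^yF(\hat x_y-t)/C\le C\eps^2-\eps/C<0,
\]
where we use $k\ge3$ again. The best response cutoff therefore lies below $\hat x_y$. By symmetry, it lies above $\hat x_y$ for $y=k-1,k$. By Lemma \ref{Lcut}, the best response to $A_\xi$ defines a continuous map of $\Xi$ into itself. Brouwer's theorem gives a fixed point $\xi$, and $A_\xi$ is the required equilibrium. \qed

\end{document}
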